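# Which Identical Objects Can Be Tracked?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tracking identical objects is usually made well posed by a continuity condition: objects move so little between frames that only one matching is possible. We determine what a motion prior can recover when this condition fails. Our scenes contain many identical-looking objects with different Gaussian low-pass motions. Let $I_i$ be the information that the past of object $i$ carries about its next position, and consider the group $G$ of objects that maximizes $\log |G|!-\sum_{i\in G}I_i$. We prove that, apart from ties, every object in this group is lost by every tracker. Every other object can be followed from a single cue with probability tending to one, over superpolylogarithmically many frames. For a single motion law the threshold is $k\sim e^{I+1}$ objects. This gives a sharp sampling theorem for band-limited motion. It also shows that modelling the distractors can enlarge the crowd in which a target is trackable by an arbitrarily large factor.

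## 1 Introduction

Liu and Lee (2026) found that vision-language models play the shell game at chance level once the cups look alike. They proved that the task is $\mathbf{NC}^1$-complete for five or more cups. They also obtained high accuracy with Spatiotemporal Grounded Chain-of-Thought (SGCoT), in which the model writes out the trajectory of the target.

Both results assume that each object moves less than half the minimum separation between frames. Liu and Lee liken this condition to the Nyquist criterion, and suggest that scenes which violate it will need physical priors or world models. This leaves a question that comes before any choice of architecture. Given a perfect world model, which objects can be tracked at all?

Existing theory does not settle it. Rigorous results on planted matchings concern two frames, independent edge weights, or several views with information measured to leading order. With inertia, the evidence is spread over a long run of frames. Objects also compete for detections, so explaining one object changes the possible explanations of the others.

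We answer the question for a broad class of Gaussian motions. A group of $j$ objects can be relabelled in $j!$ ways in each frame, and its motion supplies $\sum_i I_i$ nats per frame with which to choose among them. The group with the largest shortfall is exactly the set of objects that cannot be tracked.

**Contributions.**

- We give an all-or-nothing criterion for every object in a mixed scene, with a formula for the entropy of the identities (Theorem 1). The tracker sees only unlabelled frames and one cue.
- We locate the critical object count within a factor $1+o(1)$. A constant multiple of the Nyquist rate can suffice where continuity would require a frame rate polynomial in the object count (Corollaries 1 and 2).
- We show that the same target, in a crowd of the same size, is trackable or lost according to how the distractors move (Corollary 3).

## 2 Scene Generation

### 2.1 Task Formulation

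Fix a dimension $d\ge1$. There are $k$ objects with independent stationary trajectories $X_i(t)\in\mathbb R^d$, $t\in\mathbb Z$. Frame $t$ is the unordered set
$$F_t=\{X_1(t),\dots,X_k(t)\}.$$
Each object has a *type*, which specifies its motion law and is not visible in the frames.

A tracker receives all the frames and the position of one target in frame $0$. It knows the motion laws, the number of objects of each type, and the type $a$ of the target. It must point to the target in frame $T$. We write $\mathrm{Acc}_a(T)$ for the best possible success probability, with no limit on computation. Adding objects cannot increase $\mathrm{Acc}_a(T)$, since a tracker could add simulated objects itself.

The *identity entropy* of the scene is
$$\mathsf H=\lim_{N\to\infty}\frac1N\,H\big(X[1,N]\;\big|\;F[1,N]\big),$$
where $[1,N]$ denotes frames $1,\dots,N$. The limit exists by subadditivity. All logarithms are natural.

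### 2.2 Motion Suite

Asymptotics refer to a scale parameter $n\to\infty$, and $C_0$ is a fixed constant.

**Definition 1 (Low-Pass Motion).** A motion is *low-pass* if its $d$ coordinates are independent, centred, stationary Gaussian sequences of variance one, with a common spectral density $S$ that is nonincreasing on $[0,\pi]$ and satisfies $n^{-C_0}\le S\le C_0$. Its *predictability* is
$$I=I\big(X(1);(X(t))_{t\le0}\big)=-\frac d2\int_{-\pi}^{\pi}\log S(\omega)\,\frac{d\omega}{2\pi}.$$

The second equality is the Kolmogorov–Szegő formula. Thus $I$ is the log-loss that a perfect world model saves on each frame by using the object's history.

The basic example is **band-limited motion**. Take a flat spectrum of bandwidth $W$, film it at $f>2W$ frames per second, and add white position noise of relative size $\varepsilon$. With $\alpha=2W/f$,
$$S(\omega)=\frac{\alpha^{-1}\mathbf 1\{|\omega|\le\alpha\pi\}+\varepsilon^2}{1+\varepsilon^2},\qquad e^{I}\sim\alpha^{d\alpha/2}\,\varepsilon^{-d(1-\alpha)}\quad(\varepsilon\to0).\tag{1}$$

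A low-pass object typically moves a distance of order one per frame. In a large crowd, the continuity condition therefore fails by a wide margin.

## 3 Theoretical Analysis

The transition occurs when the predictabilities are within a constant of $\log k$.

**Definition 2 (Scene).** A *scene* has a fixed number $q$ of types. Type $a$ consists of $k_a=(x_a+o(1))n$ objects with a low-pass motion of predictability $I_a=\log n+\beta_a+o(1)$. Here $x_a>0$ and $\beta_a\in\mathbb R$ are fixed. The spectra of different types may have different shapes.

**Definition 3 (Deficit and Lost Types).** The *deficit* of a group $G$ of objects is
$$\Delta(G)=\log|G|!-\sum_{i\in G}I_i .$$
If $G$ has $ny_a$ objects of type $a$, then $\Delta(G)=n\Phi(y)+o(n)$, where
$$\Phi(y)=|y|(\log|y|-1)-\sum_a\beta_ay_a,\qquad |y|=\sum_ay_a .$$
Since $\Phi$ is convex, its maximum over $0\le y\le x$ is attained at a vector $x_{\mathcal A}$ that keeps all objects of the types in $\mathcal A\subseteq[q]$ and no others. The scene is *generic* if a unique set $\mathcal A^*$, possibly empty, maximizes $\Phi(x_{\mathcal A})$. We call its members the *lost types*.

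Ties occur only when $\beta$ lies on one of finitely many hyperplanes.

**Theorem 1.** *For every generic scene there is $c>0$ such that the following hold as $n\to\infty$.*

*(a) If $a\notin\mathcal A^*$ and $T\le\exp(c\sqrt{\log n})$, then $\mathrm{Acc}_a(T)\to1$. Moreover, the whole trajectory of the target on $[0,T]$ can be recovered with probability tending to one.*

*(b) If $a\in\mathcal A^*$ and $T\to\infty$, however slowly, then $\mathrm{Acc}_a(T)\to0$.*

*(c) The identity entropy is $\mathsf H=\max_G\Delta(G)+o(n)$.*

*Proof Sketch.* First suppose that the histories of the objects outside the lost types are known. Compare their true continuations with a sample from the posterior. In each frame the disagreements form paths and cycles among nearby detections, and these give a shorter description of the true positions. By the maximality of $\mathcal A^*$, the saving exceeds the cost of describing the disagreements. Errors are therefore rare, except near the end of the observed window (Lemma 3).

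Without histories, a posterior trajectory still has small entropy. This forces it to use detections from few true objects. A low-pass trajectory cannot switch often among few objects, which gives (a) (Lemma 4).

A volume count shows that $\mathsf H\ge\Delta(G)$ for every $G$. Describing the lost objects one at a time attains this bound. A tracker with nonvanishing accuracy would shorten that description further, which is impossible (Lemma 5). This gives (b) and (c). Appendix A contains the complete proofs. ∎

## 4 Consequences for Video Tracking

In this section $T\to\infty$ and $T\le\exp(c\sqrt{\log n})$.

### 4.1 Object Count

**Corollary 1.** *Let all objects have the same low-pass motion, with $n=e^I$, and fix $\eta\in(0,1)$. The accuracy tends to $1$ if $k\le(1-\eta)e^{I+1}$, and to $0$ if $k\ge(1+\eta)e^{I+1}$.*

*Proof.* Here $\Phi(x)=x(\log x-1)$, which changes sign at $x=e$. Apply Theorem 1 at $x=(1\pm\eta)e$ and use monotonicity in $k$. ∎

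For band-limited motion the critical count is $e\,\alpha^{d\alpha/2}\varepsilon^{-d(1-\alpha)}$. In the plane, at twice the Nyquist rate, this is $e/(\sqrt2\,\varepsilon)$.

### 4.2 Frame Rate

**Corollary 2.** *Fix $\vartheta\in(0,1)$ and $f>2W$. Let $k=\lfloor\varepsilon^{-d\vartheta}\rfloor$ objects follow (1), with $\varepsilon\to0$. The accuracy tends to $1$ if $f>2W/(1-\vartheta)$, and to $0$ if $f<2W/(1-\vartheta)$.*

*Proof.* By (1), the ratio $k/e^{I}$ tends to $0$ in the first case and to $\infty$ in the second. ∎

By comparison, a typical frame contains two objects within $O(k^{-1/d})$ of each other. Continuity would require $f/W$ to be at least of order $k^{1/d}$.

### 4.3 Comparison with Single-Target Tracking

**Corollary 3.** *Fix $\delta\in(0,1]$ and $R>1$. Consider $\lfloor\delta e^I\rfloor$ potential targets of predictability $I$ among $\lfloor Re^I\rfloor$ distractors of predictability $I+\beta$. If the constant $\beta$ is sufficiently positive, the accuracy on a target tends to $1$. If it is sufficiently negative, the accuracy tends to $0$.*

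*Proof.* The targets alone have $\Phi=\delta(\log\delta-1)<0$. For large $\beta$, the two sets containing the distractors also have $\Phi<0$, so $\mathcal A^*=\emptyset$. For very negative $\beta$, the distractors alone have $\Phi>0$. Adding the targets increases $\Phi$ by $\int_R^{R+\delta}\log t\,dt>0$, so both types are lost. ∎

Both cases can be realized in (1) by multiplying the distractors' noise by a constant. The two scenes have the same target motion and the same law for each single frame. A tracker that performs equally well in both therefore fails in both.

SGCoT records only the target's trajectory. Corollary 3 shows that, beyond continuity, an optimal tracker must also exploit the motion of objects it was not asked about. The benefit is unbounded, since $R$ is arbitrary.

## 5 Related Work

**Visual Entity Tracking.** Liu and Lee (2026) study the computational difficulty of the shell game when the matching between frames is unambiguous. Ye et al. (2026) approach the game with recurrent models. Theorem 1 concerns the information in the video, so its negative part applies to every architecture.

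**Planted Matchings.** Chertkov et al. (2010) posed particle tracking as an inference problem. Sharp thresholds are known for two frames with independent weights (Moharrami et al., 2019; Ding et al., 2021). Kunisky and Niles-Weed (2021) treat two geometric frames and ask what can be gained by processing many frames together. Adomaityte et al. (2022) model inertia by hypergraph matchings with independent weights and predict a first-order transition; see also Villani and Yang (2026). McCulloch and Nahum (2026) study a single diffusing target.

The closest results are the all-or-nothing theorems for multi-view matching of Wee et al. (2026) and Wang and Hu (2026). They compare information with the logarithm of the object count to leading order. At that precision, all the scenes of Definition 2 are critical. Theorem 1 resolves the constant-order term, in fixed dimension, and this term decides which objects are lost.

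**Borrowed Ideas.** Conditions over all subsets are familiar from multiple-access channels (Ahlswede, 1971; Chang and Wolf, 1981). The complement of the lost set is analogous to the maximum decodable subset of Motahari and Khandani (2011). In those settings the codewords are designed, whereas here they are supplied by the motion.

Our converse follows the area-theorem strategy of Méasson et al. (2008). Lemma 4 uses the pinning idea of Montanari (2008). The random ordering in Lemma 3 is in the spirit of Radhakrishnan (1997), and inequality (2) below is a standard selection bound (Russo and Zou, 2016).

## 6 Limitations and Future Work

The optimal tracker samples from a posterior, and we give no efficient implementation. It also uses frames before the cue and after the query. Part (a) is proved only for horizons up to $\exp(c\sqrt{\log n})$, which we do not expect to be optimal.

The motion laws are Gaussian and known, and every object is detected in every frame. Occlusion and tied scenes remain open. The results are asymptotic in the number of objects and make no numerical prediction for three cups.

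## 7 Conclusion

When continuity fails, a motion prior can still determine identities. For low-pass Gaussian scenes, the objects it cannot recover are the group whose relabelling entropy most exceeds its predictability. This criterion yields the critical object count, the critical frame rate, and the value of modelling distractors.

## A Proof of Theorem 1

Throughout, $n$ is large and every scene has $O(n)$ objects. Put
$$\sigma=n^{-1/d},\qquad\Lambda=\log(1/\sigma),\qquad r=\sigma^{0.9}.$$
Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. Positive constants $c,C$ do not depend on $n$ and may change between lines. Integrals over the circle use $d\omega/2\pi$. Matrices indexed by frames act on each spatial coordinate separately.

We use the following selection bound. Let $O$ be a finite-valued random variable and $\mathcal G$ a $\sigma$-field. If $W_o\ge0$ and $\mathbb E[W_o\mid\mathcal G]\le1$ for every fixed $o$, then
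$$\mathbb E\log W_O\le H(O\mid\mathcal G).\tag2$$
Indeed, Jensen's inequality gives $\mathbb E\log\big(W_O\,\mathbb P(O\mid\mathcal G)\big)\le\log\mathbb E\sum_oW_o\,\mathbb P(o\mid\mathcal G)\le0$.

### A.1 Estimates for One Object

Consider one object, with history $\mathcal P=(X(t))_{t\le0}$, and let $\Sigma_m$ be its covariance over $m$ consecutive frames. Set $c_j=\int\cos(j\omega)\log S$. Then $c_0=-2I/d=-2\Lambda+O(1)$, and $|c_j|\le\int|\log S|\le3\Lambda$.

Write $\sum_j\psi_jz^j=\exp(\sum_{j\ge1}c_jz^j)$. On frames $1,\dots,m$, the Wold decomposition reads
$$X=Z+L\xi .$$
Here $Z$ is a function of $\mathcal P$, the vector $\xi$ is standard Gaussian and independent of $\mathcal P$, and $L$ is lower triangular with entries $e^{c_0/2}\psi_{u-v}$.

For $B\subseteq[m]$, let $\Pi_B$ be the orthogonal projection onto the span of the columns of $L^{-1}$ indexed by $B$. Define
$$\begin{aligned}
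\rho(B)&=\#\{u\in[m]\setminus B:\ u>\min B\},\qquad\rho(\emptyset)=0,\\
\Theta_B&=\log p\big(X(B)\mid X([m]\setminus B),\mathcal P\big)-\sum_{u\in B}\log\varphi(X(u)),\\
U_B&=\tfrac12|\Pi_B\xi|^2-\tfrac12|X(B)|^2 .
\end{aligned}$$
Call the object *ordinary* if $|X|,|\xi|\le\Lambda$ and no other object is within distance $r$ of it in two different frames of $[m]$.

**Lemma 1.** *We have $c_1\ge c\Lambda$, and $\mathbb Ee^{\theta U_B}\le e^{C\theta^2|B|}$ for $0\le\theta\le c$. For every $K>0$ there is $c_*\in(0,1)$ such that, for large $n$ and all $m\le c_*\Lambda$:*

*(i) $\Sigma_m\succeq\sigma^{0.01}\mathrm{Id}$ and $\|L\|\le\sigma^{0.99}$;*

*(ii) $\Theta_B\ge|B|I+K\rho(B)-U_B$ for every $B\subseteq[m]$;*

*(iii) the object is ordinary with probability at least $1-\sigma^{1/2}$.*

*Proof.* Since $S$ has mean one, $S\ge1/2$ on $[0,\omega_0)$, where $\omega_0=\pi/(2C_0)$. Let $\mu$ be the positive measure $-d\log S$ on $(0,\pi)$. Integration by parts gives
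$$\pi c_1=\int\sin\omega\,d\mu,\qquad\pi\big(\log S(0+)-c_0\big)=\int(\pi-\omega)\,d\mu .$$
The mass of $\mu$ on $(0,\omega_0)$ is $O(1)$, and $\sin\omega\ge c(\pi-\omega)$ on $[\omega_0,\pi]$. Hence $c_1\ge c\Lambda$.

Each term of $U_B$ is a Gaussian quadratic form of rank $d|B|$, with bounded eigenvalues and mean $d|B|/2$. The moment bound follows by centring both terms and applying Cauchy–Schwarz.

(i) Let $P$ be a polynomial of degree less than $m$ whose coefficient vector $v$ has unit length. Mahler's inequality $\|v\|_1\le2^m\exp\int\log|P|$ gives $\int\log|P|^2\ge-2m\log2$. The part of this integral outside $(-\omega_0,\omega_0)$ is at most $\int|P|^2=1$. Jensen's inequality on $(-\omega_0,\omega_0)$ now gives $v^\top\Sigma_mv=\int|P|^2S\ge e^{-Cm}$.

Cauchy's estimate on $|z|=10^{-3}$ gives $|\psi_j|\le10^{3j}\sigma^{-0.004}$. Both claims follow for small $c_*$.

(ii) The entries of $L^{-1}$ are $e^{-c_0/2}\chi_{u-v}$, where $\chi_0=1$ and
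$$j\chi_j=-\sum_{l=1}^jl\,c_l\,\chi_{j-l}.$$
Choose a constant $\kappa\ge e^K$ so large that $3\Lambda\sum_{l\ge2}l\kappa^{1-l}\le c_1/2$. We claim that $|\chi_j|\ge\kappa|\chi_{j-1}|$ for $1\le j\le m$. If this holds below $j$, the recurrence gives $j|\chi_j|\ge c_1|\chi_{j-1}|/2$. The claim follows for small $c_*$.

Let $B=\{v_1<\dots<v_s\}$. In these columns of $L^{-1}$, take the rows $v_2-1,\dots,v_s-1,m$. The resulting minor is triangular, and the indices of the $\chi$'s on its diagonal sum to $\rho(B)$. By Cauchy–Binet, the Gram determinant $D_B$ of the columns is at least $e^{-c_0|B|}\kappa^{2\rho(B)}$. The Gaussian conditional density formula gives $\Theta_B=\frac d2\log D_B-U_B$, which proves (ii).

(iii) The norm conditions fail with probability at most $e^{-c\Lambda^2}$. By (i), a given other object is within $r$ in two given frames with probability at most $Cr^{2d}\sigma^{-0.01d}$. A union bound over objects and pairs of frames gives $O(\Lambda^2\sigma^{0.79d})$. ∎

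**Lemma 2.** *For $N\ge2$, let $\Omega=\log\Sigma_N-(c_{|u-v|})_{u,v\le N}$. Then*
$$\Omega\succeq0,\qquad\|\Omega\|\le C\Lambda,\qquad I(X[1,N];\mathcal P)=\tfrac d2\operatorname{tr}\Omega\le C\Lambda^2\log N .$$

*Proof.* The logarithm of a compression of a positive invertible operator dominates the compression of its logarithm (Davis, 1957). This gives $\Omega\succeq0$. The norm bound follows from $|\log S|\le C\Lambda$. The identity is the Gaussian entropy formula, since $\operatorname{tr}\Omega=\log\det\Sigma_N-Nc_0$.

We use the strong Szegő theorem in its monotone form (Simon, 2005, Chapters 2 and 6). For real $f$, the $N\times N$ Toeplitz determinant of $e^f$ is at most $\exp\big(N\hat f_0+\sum_{j\ge1}j|\hat f_j|^2\big)$.

Let $V\le C\Lambda$ be the oscillation of $\log S$, and put
$$f(\omega)=N\int_{|\omega|-1/N}^{|\omega|}\log S(\max(t,0))\,dt .$$
Then $f\ge\log S$ and $\hat f_0\le c_0+V/N$. Also $f$ is monotone on $[0,\pi]$ and $NV$-Lipschitz, so $|\hat f_j|\le V/j$ and $\sum_j j^2|\hat f_j|^2\le NV^2$. Splitting at $j=N$ gives $\sum_{j\ge1} j|\hat f_j|^2\le V^2(2+\log N)$. Toeplitz determinants are monotone in the symbol, so the bound follows. ∎

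In particular, conditioning on histories does not change the entropy rates below.

### A.2 Decoding the Objects That Are Not Lost

Let $\mathcal C$ be the set of objects whose types lie outside $\mathcal A^*$. Call the others *background*.

**Lemma 3.** *For a generic scene there is $c'>0$ such that, for large $n$ and all $N\ge2$,*
$$H\big(X_{\mathcal C}[1,N]\mid F[1,N]\big)\le nNe^{-c'\sqrt\Lambda}+Cn\Lambda^2\log N .$$

*Proof.* Assume $\mathcal C\neq\emptyset$. A constant $K$ will be chosen in Step 4. Let $m_0=\lfloor c_*\Lambda\rfloor$, with $c_*$ from Lemma 1. It suffices to prove
$$H\big(X_{\mathcal C}(1)\mid\mathcal P_{\mathcal C},F[1,m_0]\big)\le ne^{-c'\sqrt\Lambda}.\tag3$$
To deduce the lemma, condition on $\mathcal P_{\mathcal C}$ at the cost given by Lemma 2. Then apply the chain rule over frames, using (3) and stationarity. Each of the last $m_0$ frames costs at most $k\log k$.

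We first record what genericity provides. There are $\eta,\gamma\in(0,1)$ such that, with $z=\gamma+(1+\gamma)|x_{\mathcal A^*}|$,
$$\int_z^{z+|y|}\log t\,dt\le\sum_a(\beta_a-3\eta)y_a\tag4$$
for all $y$ supported outside $\mathcal A^*$ with $0\le y\le(1+\gamma)x$. When $\gamma=\eta=0$, the left side minus the right side equals $\Phi(x_{\mathcal A^*}+y)-\Phi(x_{\mathcal A^*})$. This is negative at every nonzero vertex of the box. It stays negative for small $\gamma,\eta$, and convexity extends (4) to the whole box.

**Step 1: The disagreements.** Let $X'_{\mathcal C}$ be an independent sample from the posterior of $X_{\mathcal C}[1,m_0]$ given $\mathcal P_{\mathcal C}$ and $F[1,m_0]$. Then $(\mathcal P_i,X_i')$ has the same law as $(\mathcal P_i,X_i)$. Primes denote quantities computed from $X'$. There are injections $\tau_u:\mathcal C\to[k]$ with $X_i'(u)=X_{\tau_u(i)}(u)$.

Partition $\mathbb R^d$ into grid cubes $Q$ of side $w=\sigma^{1/2}$, and put $\nu_Q=n\int_Q\varphi$. Call $i\in\mathcal C$ *good* if it is ordinary, $|\xi_i'|\le\Lambda$, and in every frame $u\le m_0$ its cube $Q$ has these properties:

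- $X_i(u)$ is farther than $r$ from the boundary of $Q$;
- $\nu_Q\ge\sigma^{-1/4}$;
- $Q$ contains at most $(1+\gamma)x_a\nu_Q$ objects of each type $a$.

Call the other members of $\mathcal C$ *bad*. In one frame, the first property fails with probability $O(r/w)$. Only $O(\Lambda^dw^{-d})$ cubes meet the ball of radius $\Lambda$, so those among them that violate the second have total Gaussian mass $O(\Lambda^d\sigma^{1/4})$. Given the second, the third fails with probability $O(\sigma^{1/4})$ by Chebyshev's inequality. Thus each object is bad with probability at most $\sigma^{1/5}$.

For good $i$, Lemma 1(i) gives $|X_i'-X_i|\le r$. Hence $\tau_u(i)$ is in the same cube as $i$ in frame $u$. Also, the partners $\tau_u(i)\ne i$ in different frames are distinct.

Fix $m\le m_0$ and restrict to frames $1,\dots,m$. For good $i$ put $A_i=\{u\le m:\tau_u(i)\ne i\}$, and for bad $i$ put $A_i=\emptyset$. Let $\mathcal E$ be the collection of arcs $i\to\tau_u(i)$ with $u\in A_i$, each marked by its frame. In each frame these arcs form disjoint paths and cycles.

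Order the objects uniformly at random, independently of everything else. In each cycle, call the arc whose tail is last in this order the *closing* arc. Call every other arc *free*. Let $B_i\subseteq A_i$ be the frames in which $i$ has a free arc, and put $b=\sum_i|B_i|$.

Let $\mathcal G$ be generated by the order and by the cubes and innovations $\xi_i$ of all $k$ objects in these $m$ frames.

**Step 2: The arcs help to describe the positions.** Given $\mathcal G$ and a fixed value of $\mathcal E$, we construct a probability density $f_{\mathcal E}$ for all $km$ positions.

In each frame, the free arcs partition the objects into paths, some of them single vertices. Use as coordinates the first position on each path and the displacements along the free arcs. This change of variables preserves volume. Draw each of the $km-b$ first positions uniformly in its cube.

Next, process the objects in the random order. For object $i$, set its displacement to zero outside $A_i$. On a closing arc, its displacement is minus the sum of the other displacements in the cycle, all of which have already been drawn. Draw its displacements on $B_i$ from $\mathcal N(-L_i\xi_i,L_iL_i^\top)$, conditioned on these known values.

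The true displacement is $X_i'-X_i=(X_i'-Z_i)-L_i\xi_i$. At the true positions and the true $\mathcal E$, we therefore have
$$\log f_{\mathcal E}(X)=-(km-b)d\log w+\sum_{i\in\mathcal C}\Big(\Theta'_{i,B_i}+\sum_{u\in B_i}\log\varphi(X_i'(u))\Big).$$

Given $\xi_i$, the vector $X_i$ is Gaussian with covariance $\Sigma_m-L_iL_i^\top\succeq\frac12\sigma^{0.01}\mathrm{Id}$. On the product of cubes containing $X_i$, its log-density varies by at most
$$2\sigma^{-0.01}\,w\sqrt{dm}\,\big(|Z_i|+w\sqrt{dm}\big).$$
The objects are independent, so $\mathbb E\log p(X\mid\mathcal G)\le-kmd\log w+n\sigma^{1/6}$. Applying (2) to $f_{\mathcal E}(X)/p(X\mid\mathcal G)$ yields
$$\mathbb E\sum_{i\in\mathcal C}\Big(\Theta'_{i,B_i}+\sum_{u\in B_i}\log\big(w^d\varphi(X_i'(u))\big)\Big)\le H(\mathcal E\mid\mathcal G)+n\sigma^{1/6}.\tag5$$

**Step 3: The cost of describing the arcs.** First describe all the pairs $(A_i,B_i)$. Then list the arcs that end at bad objects. There are at most $mk\sigma^{1/5}$ of these in expectation, so the list costs at most $n\sigma^{1/6}$ nats.

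Consider a frame and a cube containing $n_1\ge1$ tails, $n_0$ background objects and $s$ closing arcs. Write $\nu=\nu_Q$. By injectivity of $\tau_u$, every head is a tail, a background object or a bad object. Redirect each listed arc to the start of its path. This gives an injection from the tails into the union of the tails and the background objects, with at least $s$ cycles. Together with the list, it determines the original arcs.

Over all injections between these two sets,
$$\sum\theta^{\#\text{cycles}}=\prod_{j=0}^{n_1-1}(\theta+n_0+j).$$
To see this, assign the heads one at a time. At each step exactly one available head closes a cycle.

Take $\theta=\gamma\nu\ge1$. The logarithm of the number of injections with at least $s$ cycles is at most
$$(n_1-s)\log\nu+s\log(1/\gamma)+\sum_{j<n_1}\log(z+j/\nu).$$
The last sum is at most $\nu\int_z^{z+n_1/\nu}\log t\,dt$. By (4), this is at most the sum of $\beta_i-3\eta$ over the tails $i$.

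Thus each closing arc costs at most a constant, and a free arc of object $i$ in frame $u$ costs
$$\log\nu+\beta_i-3\eta\le I_i+\log\big(w^d\varphi(X_i'(u))\big)-2\eta .$$
Here we used $I_i=\log n+\beta_i+o(1)$ and the fact that $\log\varphi$ varies by $O(w\Lambda)$ on the cube.

Substitute these costs into (5) and apply Lemma 1(ii). The terms involving $I_i$, $w$ and $\varphi$ cancel. The remaining Gaussian term satisfies
$$\mathbb EU'_{i,B_i}\le\eta\,\mathbb E|B_i|+CH(B_i),$$
by (2) applied to $\exp(\theta U'_{i,B}-C\theta^2|B|)$ with a small constant $\theta$.

Let $(A,B)$ be the pair of a uniformly random member of $\mathcal C$. Averaging and concavity of entropy give
$$K\,\mathbb E\rho(B)+\eta\,\mathbb E|B|\le C_1\big(H(A,B)+\mathbb E|A\setminus B|+\sigma^{1/6}\big),\tag6$$
where $C_1$ does not depend on $K$.

**Step 4: Disagreements start late.** Put $\ell=m+1-\min A$, with $\ell=0$ if $A=\emptyset$. Let $p_m=\mathbb P(A\ne\emptyset)$. Goodness was defined using all $m_0$ frames, so $p_m$ is nondecreasing in $m$ and $\mathbb E\ell=p_1+\dots+p_m$.

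Condition on everything except the order. An arc can be closing only if its tail comes after its head. If $A\neq\emptyset$, then with probability at least $1/2$ the first arc is free, in which case $\rho(B)\ge\ell-|A|$. Hence $\mathbb E(\ell-|A|)\le2\,\mathbb E\rho(B)$.

At most $\rho(B)$ closing arcs occur after the first free arc. Since the partners are distinct, the first $j$ arcs are all closing with probability at most $1/(j+1)$. Therefore
$$\mathbb E(\ell-|B|)\le3\,\mathbb E\rho(B)+\mathbb E\log(1+\ell).\tag7$$

To encode $(A,B)$, first say whether $\ell=0$. If it is not, encode $\ell$ with the geometric law of parameter $\delta\le1/4$. Then mark each of the last $\ell$ frames as free, closing or without an arc, using probabilities $1-2\delta$, $\delta$ and $\delta$. This gives
$$H(A,B)\le p_m\log\frac e{\delta p_m}+6\delta\,\mathbb E\ell+\log(1/\delta)\,\mathbb E(\ell-|B|).\tag8$$

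Choose $\delta$ with $6C_1\delta\le\eta/2$. Put $M=\eta+C_1\log(e/\delta)$ and $K=3M$. Then (6)–(8) imply
$$\tfrac\eta2\,\mathbb E\ell\le M\,\mathbb E\log(1+\ell)+Cp_m\log(e/p_m)+C\sigma^{1/6}.$$
Since $M\log(1+\ell)\le\eta\ell/4+C\mathbf 1\{\ell>0\}$, there is $C_2\ge1$ such that, for every $m\le m_0$,
$$P_m:=p_1+\dots+p_m\le C_2\big(p_m\log(e/p_m)+\sigma^{1/6}\big).\tag9$$

Suppose $p_1\ge\sigma^{1/6}$, and set $v=\log(e/p_1)$. By (9), $P_m\le2C_2v\,p_m$, so $P_{m-1}\le\big(1-\frac1{2C_2v}\big)P_m$. Also $P_{m_0}\le2C_2$. Hence
$$e^{1-v}=P_1\le2C_2\exp\Big(-\frac{m_0-1}{2C_2v}\Big),$$
which forces $v\ge c\sqrt\Lambda$.

Whether or not $p_1\ge\sigma^{1/6}$, a random member of $\mathcal C$ therefore has $X_i'(1)\ne X_i(1)$ with probability at most $p_1+\sigma^{1/5}\le e^{-c\sqrt\Lambda}$. Fano's inequality, summed over the objects, proves (3). ∎

### A.3 Tracking from a Single Cue

**Lemma 4.** *Part (a) of Theorem 1 holds.*

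*Proof.* Fix $a\notin\mathcal A^*$ and $T\ge1$, and work on frames $1,\dots,N$ with $N=\lceil2T\Lambda^3\rceil$. Let object 1 have type $a$.

**A posterior trajectory meets few objects.** Let scene $j$ be the given scene with $j$ extra objects of every type, and let $g_j=H(X_1\mid F)$ in that scene. Revealing one extra object of each type reduces scene $j$ to scene $j-1$. Writing $E$ for these $q$ trajectories, we have
$$g_j-g_{j-1}=I(X_1;E\mid F)\ge0 .$$

Let $j_0=\lfloor\delta n\rfloor$, and add $j_0$ further objects of type $a$ to scene $j_0$. For a small constant $\delta$, the result is generic with the same lost types. By the chain rule, the further objects have conditional entropy at least $j_0g_{j_0}$.

Choose the constant in the theorem so small that $N\le\exp(\min(c',1)\sqrt\Lambda)$, with $c'$ from Lemma 3 for this largest scene. That lemma then gives $g_{j_0}\le C\Lambda^{5/2}$. Hence some $1\le j\le j_0$ has
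$$g_j-g_{j-1}\le C\Lambda^{5/2}/n .$$
It suffices to track the target in scene $j$, because a tracker can simulate the extra objects.

In that scene, draw $X'$ independently from the posterior of $X_1$ given $F$. Let $O_t$ be the true owner of the point $X'(t)$. Let $D$ be the number of distinct owners, and let $J(O)=\#\{t:O_t\ne O_{t+1}\}$.

The posterior of $X_1$ given $(F,E)$ is supported on paths that avoid $E$. If the posterior given $F$ puts mass $u$ on paths that meet $E$, the relative entropy of the first posterior with respect to the second is at least $-\log(1-u)\ge u$. Thus $\mathbb P(X'\text{ meets }E)\le g_j-g_{j-1}$. By symmetry within types,
$$\mathbb ED\le1+k(g_j-g_{j-1})\le C\Lambda^{5/2}.$$

Encode $O$ by the number and times of its changes, the rank of each run's owner in order of first appearance, and the $D$ identities. This gives
$$H(O)\le C\Lambda^{7/2}+2\big(\mathbb EJ(O)+1\big)\log N.\tag{10}$$

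**It changes owner rarely.** For a fixed owner sequence $o$, let $p_o$ be the density of the spliced trajectory $Y^o(t)=X_{o_t}(t)$, and let $\Sigma_o$ be its covariance. Let $p$ and $\Sigma_N$ be the density and covariance of a type-$a$ trajectory. Put $b_o=\int\sqrt{p\,p_o}$.

Since $X'$ has density $p$, both of the variables
$$b_o^{-1}\sqrt{p/p_o}\,(Y^o)\qquad\text{and}\qquad b_o^{-1}\sqrt{p_o/p}\,(X')$$
have mean one. Apply (2) to each and add the results. Because $Y^O=X'$, this gives
$$\mathbb E[-\log b_O]\le H(O).\tag{11}$$

Let $e^{s_1},\dots,e^{s_N}$ be the eigenvalues of $\Sigma_N^{-1}\Sigma_o$. Both covariances have spectrum in $[n^{-C_0},C_0]$, so $|s_l|\le C\Lambda$. Therefore
$$-\log b_o=\frac d2\sum_l\log\cosh\frac{s_l}2\ge\frac c\Lambda\sum_ls_l^2\ge\frac c\Lambda\,\|\log\Sigma_N-\log\Sigma_o\|_F^2 .$$
The last step uses $\|\log(A^{-1/2}BA^{-1/2})\|_F\ge\|\log A-\log B\|_F$, valid for positive definite $A,B$ (Bhatia, 2007, Chapter 6).

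The matrix $\Sigma_o$ is block diagonal with respect to owners, and so is its logarithm. At a change of owner, the $(t,t+1)$ entry of $\log\Sigma_N-\log\Sigma_o$ is therefore $c_1+\Omega_{t,t+1}$. Its square is at least $c_1^2/2-\Omega_{t,t+1}^2$. Lemmas 1 and 2 give $c_1\ge c\Lambda$ and $\|\Omega\|_F^2\le\|\Omega\|\operatorname{tr}\Omega\le C\Lambda^3\log N$. Hence
$$-\log b_o\ge c\Lambda J(o)-C\Lambda^2\log N .$$
Together with (10), (11) and $\log N\le\sqrt\Lambda$, this gives $\mathbb EJ(O)\le C\Lambda^{5/2}$. By averaging, there is $t\le N-T$ such that the owner changes within $[t,t+T]$ with probability at most $\zeta=C\Lambda^{-1/2}$.

**The tracker.** By stationarity we may place the cue in frame $t$. Given the cue $y$, the tracker samples a posterior trajectory conditioned to pass through $y$ in that frame.

Let $\pi(y)=\mathbb P(X_1(t)=y\mid F)$. Let $\mathrm{err}(y)$ be the probability, given all the true trajectories, that this sample changes owner within $[t,t+T]$. We have shown that
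$$\mathbb E\sum_{y\in F_t}\pi(y)\,\mathrm{err}(y)\le\zeta .$$
The true cue has $\pi(y)<\sqrt\zeta/k$ with probability at most $\sqrt\zeta$. By exchangeability of the type-$a$ objects, the remaining failure probability is at most
$$\frac1{k_a}\,\mathbb E\sum_{y:\ \pi(y)\ge\sqrt\zeta/k}\mathrm{err}(y)\le\frac k{k_a}\sqrt\zeta .$$
Both bounds tend to zero. ∎

### A.4 A Tracker Shortens the Description of the Target

**Lemma 5.** *Let $T\to\infty$. Consider a scene with $k$ objects, one of which has type $a$, and suppose that $\lambda=ke^{-I_a}$ lies in $[1,C]$. Removing that object decreases $\mathsf H$ by at most*
$$\big(1-\mathrm{Acc}_a(T)\big)\log\lambda+o(1),$$
*uniformly over such scenes with the given types.*

*Proof.* Call the object the target. By the chain rule and Lemma 2, the decrease equals
$$\lim_{N\to\infty}N^{-1}H\big(X_1[1,N]\mid\mathcal P_1,F[1,N]\big).$$
Fix an integer $m\ge2$. We encode the target in blocks of $m$ frames, knowing its history at the start of each block.

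By martingale convergence, some tracker that uses finitely many frames has accuracy at least $\mathrm{Acc}_a(T)-1/n$. Since $T\ge m$ for large $n$, the known history supplies the cue it needs to guess the last position of the block. The frames it needs are available for all but a vanishing fraction of the blocks as $N\to\infty$.

Shift the block to $[m]$. A *path* $y$ chooses one point in each of its frames. Give it the weight
$$R(y)=\frac{p(y\mid\mathcal P_1)}{\prod_u\varphi(y_u)} .$$
Call $y$ a *candidate* if $|y_u-Z_1(u)|\le r/2$ for all $u$. Call it *plain* if it uses each object other than the target at most once. If the target is ordinary, then $X_1$ is a candidate and every candidate is plain.

Let $V_B$ be the sum of $R(y)/R(X_1)$ over plain paths that differ from $X_1$ exactly on $B$. For a fixed choice of distinct owners, the wrong points are independent with density $\varphi$, and independent of the target. So for any fixed $K$ and large $n$, Lemma 1 gives
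$$\mathbb E[V_B\mid\mathcal P_1,X_1]\le k^{|B|}e^{-\Theta_B}\le\lambda^{|B|}e^{-K\rho(B)+U_B}.\tag{12}$$

Let $V_+$ be the sum of $V_B$ over sets with $\rho(B)\ge1$. Let $V_0\ge V_\emptyset=1$ be the sum over the other $m+1$ sets, which are the empty set and the final segments of $[m]$.

Since $U_B\le|\xi|^2/2$ and $K$ is arbitrary, (12), Jensen's inequality and dominated convergence give $\mathbb E\log(1+V_+)=o(1)$. Likewise,
$$\mathbb E\log(1+\lambda^{-m}V_0)\le\log(m+2)+\mathbb E\max_{\rho(B)=0}U_B=O(\sqrt m\log m),$$
where the last step uses the moment bound of Lemma 1 with $\theta=c/\sqrt m$.

Encode the block with an equal mixture of three distributions:

- the distribution proportional to $R$ on all candidates;
- the distribution proportional to $R$ on candidates that end at the tracker's guess;
- the uniform distribution on all $k^m$ paths.

An empty component is omitted. Suppose the target is ordinary. If the guess is right, every wrong path in the second component has $\rho(B)\ge1$, so the code length is at most $\log3+\log(1+V_+)$. If the guess is wrong, the first component gives a length of at most
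$$\log3+\log(1+V_+)+m\log\lambda+\log(1+\lambda^{-m}V_0).$$
Non-ordinary targets contribute at most $\sigma^{1/2}(\log3+m\log k)=o(1)$.

The expected length per frame is therefore at most
$$\big(1-\mathrm{Acc}_a(T)\big)\log\lambda+O(m^{-1/2}\log m)+o(1).$$
Let $n\to\infty$ and then $m\to\infty$. ∎

### A.5 Completing the Proof

**Theorem 1 (restated).** *In a generic scene, (a) types outside $\mathcal A^*$ are tracked for $T\le\exp(c\sqrt{\log n})$, (b) types in $\mathcal A^*$ have vanishing accuracy for $T\to\infty$, and (c) $\mathsf H=\max_G\Delta(G)+o(n)$.*

*Proof.* Part (a) is Lemma 4.

**The lower bound in (c).** Fix a group $G$ and reveal all other objects. Let $h$ denote differential entropy, and let $h_0=h(\varphi)$. Represent each frame $F^G_t$ of the group by its sorted list of points. Its entropy is $|G|h_0-\log|G|!$. Sorting is piecewise a permutation of coordinates, so on $N$ frames
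$$H(X_G\mid F^G)=h(X_G)-h(F^G)\ge N\sum_{i\in G}(h_0-I_i)-N\big(|G|h_0-\log|G|!\big)=N\Delta(G).$$
Hence
$$\mathsf H\ge\max_G\Delta(G)=n\Phi(x_{\mathcal A^*})+o(n).\tag{13}$$

We prove (b) and the matching upper bound by induction on $q$. The empty scene is trivial.

**Case 1: $\mathcal A^*\ne[q]$.** By the chain rule and Lemma 3, deleting $\mathcal C$ decreases $\mathsf H$ by $o(n)$. The remaining scene is generic, has fewer types, and has the same lost types. Deleting objects cannot reduce accuracy. Both claims follow from the induction hypothesis.

**Case 2: $\mathcal A^*=[q]$.** For $0<t\le1$ and $\mathcal A\subseteq[q]$,
$$\Phi(tx_{\mathcal A})=t\big(\Phi(x_{\mathcal A})+|x_{\mathcal A}|\log t\big).$$
So there is $t_0\in(0,1)$ such that $[q]$ is a maximizer for the scene $tx$ exactly when $t\ge t_0$.

Any two maximizers are nested. Otherwise, strict convexity of $s\log s$ would give their union and intersection a larger total value. Distinct maximizers therefore have different masses, and $tx$ is generic for all but finitely many $t$.

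The function $\Phi$ is strictly convex in each coordinate, and $[q]$ is a maximizer at $t_0$. Hence $\partial_a\Phi(t_0x)>0$ for every $a$. Choose a generic $t<t_0$ so close to $t_0$ that
$$\partial_a\Phi(ux)=\log(u|x|)-\beta_a>0\qquad\text{for all }a\text{ and all }u\in[t,1].$$
By Case 1, the scene $tx$ has identity entropy $n\Psi(t)+o(n)$, where $\Psi(t)=\max_{\mathcal A}\Phi(tx_{\mathcal A})$.

Pass from $x$ to $tx$ by removing objects one at a time, keeping the counts within $o(n)$ of the segment from $nx$ to $ntx$. Apply Lemma 5 at each removal. The accuracy in every intermediate scene is at least the accuracy $\mathrm{Acc}_a(T)$ in the original scene. Summing gives
$$\frac{\mathsf H}n\le\Psi(t)+\sum_a\big(1-\mathrm{Acc}_a(T)\big)\Gamma_a(t)+o(1),\qquad\Gamma_a(t)=x_a\int_t^1\partial_a\Phi(ux)\,du .$$
We have $\sum_a\Gamma_a(t)=\Phi(x)-\Phi(tx)$ and $\Gamma_a(t)\ge\Gamma_a(t_0)>0$. Therefore
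$$\frac{\mathsf H}n-\Phi(x)+\sum_a\Gamma_a(t_0)\,\mathrm{Acc}_a(T)\le\Psi(t)-\Phi(tx)+o(1).$$
The difference $\Psi(t)-\Phi(tx)$ tends to zero as $t\uparrow t_0$. By (13), $\mathsf H/n-\Phi(x)\ge-o(1)$. It follows that $\mathsf H/n\to\Phi(x)$ and that $\mathrm{Acc}_a(T)\to0$ for every type $a$. ∎
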